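# Sufficient conditions for the Heuristic Rating Estimation method in terms of the inconsistency of the whole matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arithmetic Heuristic Rating Estimation method is known to work if the block of comparisons among the non-reference alternatives has a small consistency index. We ask what the index of the whole matrix guarantees, whichever $m\le n-3$ of the $n$ alternatives are the references. For complete matrices we find the optimal threshold for Saaty's index when $m\ge2$, and determine it to within $1/(6n(n-1))$ when $m=1$. For incomplete matrices in which all comparisons involving a reference are known, we find the optimal threshold for Harker's index for every $m\ge 1$. Both optimal thresholds are attained by matrices whose only non-unit comparisons form one cyclic triad.

## 1. Introduction

Pairwise comparison (PC) methods turn judgments about pairs of alternatives into a vector of priorities. The judgments rarely agree with each other, so the data are usually tested before a ranking is accepted. In the Analytic Hierarchy Process the test uses Saaty's consistency index $CI$ [10], which Harker extended to incomplete matrices [1].

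The Heuristic Rating Estimation (HRE) method [5] is designed for problems in which $m$ of the $n$ alternatives, called references, have known weights. The other $k=n-m$ weights are estimated by averaging. The geometric variant always produces a ranking [7, 8]. The arithmetic variant leads to a linear system which may be singular or have no positive solution. Conditions excluding this have been given in terms of Koczkodaj's index [6] and of diagonal dominance [8].

Recently Szybowski, Kułakowski and Mazurek [11] showed that the arithmetic system is nonsingular if $CI(C_k)<m/(k-1)$, where $C_k$ is the block of the PC matrix $C$ formed by the non-reference alternatives. They gave a similar condition for incomplete matrices. They also noted that if $C$ itself is consistent, then so is every block $C_k$.

A decision-maker, however, normally tests the whole matrix, and that matrix is only approximately consistent. How inconsistent may $C$ be if the method is to work for every set of $m$ references? The aim of this paper is to answer this question. Let $k\ge3$, and let $x$ be $n-1$ times the consistency index of $C$. We prove that the arithmetic HRE has a unique, positive solution in the following cases:

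- $C$ is complete, $m\ge2$ and $(m+3)x^2+3nx<3nm$;
- $C$ may be incomplete, all comparisons involving a reference are known, and $x^2(x+n)<3m^2$.

In their respective classes, neither condition can be weakened for any $n$ and $m$. For complete matrices with a single reference and $k\geq 4$ we obtain close bounds, but not the exact threshold. They suffice to show that Saaty's 10% rule guarantees a solution for up to seven alternatives, but not for eight.

The proofs require a comparison between the inconsistency of a matrix and that of its submatrices. Koczkodaj and Szwarc [4] bounded the principal eigenvalue from below in terms of the worst $3\times3$ submatrix. Obata and Shiraishi [9] treated the removal of one alternative by means of the inequality $\rho(C_k)\le\rho(C)$, and their experiments suggested that a sharper bound exists. Theorem 7 gives a sharper bound for submatrices of every size $k\ge3$. It is the best possible one whenever $\rho(C)\ge n+2$.

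Section 2 collects the definitions and auxiliary facts. Section 3 deals with complete matrices and Section 4 with incomplete ones. A short summary closes the paper.

## 2. Preliminaries

### 2.1. Pairwise comparisons

A PC matrix $C=[c_{ij}]$ of order $n$ has $c_{ii}=1$, and for $i\neq j$ either $c_{ij}=1/c_{ji}>0$ or $c_{ij}=c_{ji}=\,?$. The alternatives $a_1,\dots,a_k$ have unknown weights. The references $a_{k+1},\dots,a_n$ have given positive weights, and $m=n-k\ge1$. The leading $k\times k$ block of $C$ is denoted by $C_k$.

**Throughout the paper, all comparisons involving a reference are assumed to be known.** Hence, for $i\le k$, the number $s_i$ of missing entries in row $i$ is the same in $C$ and in $C_k$.

In HRE the comparison of two references is the ratio of their weights. Our examples have this property, with equal reference weights. The theorems do not need it, so in a complete matrix any $m$ alternatives may serve as references.

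The arithmetic HRE is the system
$$
(n-1-s_i)\,w(a_i)=\sum_{j\ne i,\ c_{ij}\ne ?}c_{ij}\,w(a_j),\qquad i=1,\dots,k. \tag{1}
$$

**Definition 1.** The arithmetic HRE is *applicable* if (1) has exactly one solution and this solution is positive.

### 2.2. Inconsistency measures

Harker's matrix $H$ is obtained from $C$ by replacing each missing entry with $0$ and the $i$-th diagonal entry with $1+s_i$. Its leading $k\times k$ block is denoted by $H_k$. With $\rho$ denoting the spectral radius, the indices of Saaty and Harker are
$$
CI(C)=\frac{\rho(C)-n}{n-1},\qquad \overline{CI}(C)=\frac{\rho(H)-n}{n-1}.
$$
Both are nonnegative, and they coincide for complete matrices.

For a complete PC matrix $B$ of order $l$ and for $j\in\{2,3\}$ we put
$$
\Phi_j(B)=\frac{\rho(B)\,(\rho(B)-l)}{\rho(B)-l+j}.
$$
For a fixed order, $\Phi_j$ is a strictly increasing function of $CI$.

### 2.3. Some facts from linear algebra

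We use the following standard properties of nonnegative matrices [2].

- The spectral radius is an eigenvalue. It is continuous and nondecreasing in the entries.
- If $p$ is a positive vector and $Bp\le\lambda p$, then $\rho(B)\le\lambda$. If $Bp=\lambda p$, then $\rho(B)=\lambda$.
- If $B$ is irreducible, then $\rho(B)$ is a simple eigenvalue with positive right and left eigenvectors $p$ and $q$. Along a smooth family of such matrices its derivative is $q^TB'p/q^Tp$.

The first lemma is the usual M-matrix criterion, which also underlies [6] and [11].

**Lemma 2.** *The arithmetic HRE is applicable if and only if $\rho(H_k)<n$. If $\rho(H_k)=n$, then the system (1) is singular.*

*Proof.* The system reads $(nI_k-H_k)w=b$ with a positive vector $b$. If $\rho(H_k)<n$, its only solution is $\sum_{l\ge0}n^{-l-1}H_k^lb$, which is positive. Conversely, a positive solution satisfies $(H_kw)_i<nw_i$ for all $i$, so $\rho(H_k)<n$. The last statement holds because $\rho(H_k)$ is an eigenvalue. ∎

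For $k\le2$ we have $\rho(H_k)=k<n$. **From now on we assume that $k\ge3$.**

The next lemma is a case of Kingman's convexity theorem [3].

**Lemma 3.** *Let $\Gamma$ be a group of permutations of the alternatives which preserves the set of missing comparisons. Define the known entries of a PC matrix $\bar C$ by*
$$
\bar c_{ij}=\prod_{\omega\in\Gamma}c_{\omega(i)\omega(j)}^{1/|\Gamma|}.
$$
*Then its Harker matrix satisfies $\rho(\bar H)\le\rho(H)$.*

*Proof.* The matrix $H$ is irreducible. Let $p$ be its positive eigenvector and put $\bar p_i=\prod_{\omega}p_{\omega(i)}^{1/|\Gamma|}$. Hölder's inequality gives $\bar H\bar p\le\rho(H)\bar p$. ∎

### 2.4. Adding the references gradually

Apply Lemma 3 to the group of all permutations of the references. The block $C_k$ does not change, and all comparisons between references become $1$. For $i\le k<j$ the entry $\bar c_{ij}$ does not depend on $j$, and we denote it by $c_{i0}$. Put $c_{0i}=1/c_{i0}$, $c_{00}=1$ and $s_0=0$.

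We now treat the references as one alternative, with index $0$ and multiplicity $t\in[0,m]$. Let
$$
H(t)=\begin{bmatrix} t & c_{01}\ \cdots\ c_{0k}\\ \begin{matrix}t\,c_{10}\\ \vdots\\ t\,c_{k0}\end{matrix} & H_k\end{bmatrix},\qquad \lambda=\lambda(t)=\rho(H(t)).
$$
The function $\lambda$ is continuous and nondecreasing. For $t>0$ the matrix $H(t)$ is irreducible, so $\lambda$ is differentiable there. Repeating the $0$-th coordinate of the positive eigenvector of $H(m)$ gives a positive eigenvector of $\bar H$. Therefore
$$
\lambda(0)=\rho(H_k),\qquad \lambda(m)=\rho(\bar H)\le\rho(H). \tag{2}
$$

Put $\pi_0=t$, $\pi_1=\dots=\pi_k=1$ and $J=\{0,4,5,\dots,k\}$. For $V\ge0$ let $\sigma(V)=\sqrt{V^2+2V}$. The following lemma uses the familiar diagonal scaling that balances the left and right Perron vectors.

**Lemma 4.** *Fix $t>0$. There exist positive numbers $f_0,\dots,f_k$ and a symmetric nonnegative matrix $[V_{ij}]$, equal to zero on the diagonal and at the missing comparisons, such that*
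$$
\lambda f_i=s_if_i+\sum_{0\le j\le k,\ c_{ij}\neq ?}\pi_j(1+V_{ij})f_j,\qquad i=0,\dots,k, \tag{3}
$$
$$
\lambda'=\frac{\lambda f_0^2}{\sum_{j=0}^k\pi_jf_j^2}. \tag{4}
$$
*If the non-reference alternatives are numbered so that $f_1\ge\dots\ge f_k$, then also*
$$
V_{12}f_1-V_{23}f_3\le\sum_{j\in J}\pi_j\,\sigma(V_{2j})f_j. \tag{5}
$$

*Proof.* Let $p$ and $q$ be positive right and left eigenvectors of $H(t)$. Put
$$
f_i=\sqrt{p_iq_i/\pi_i},\qquad g_i=p_i/f_i,\qquad \tilde c_{ij}=c_{ij}g_j/g_i .
$$
The two eigenvector equations become
$$
(\lambda-s_i)f_i=\sum_j\pi_j\tilde c_{ij}f_j=\sum_j\pi_j\tilde c_{ji}f_j,
$$
where the sums run over the known comparisons. For these comparisons let
$$
V_{ij}=\tfrac12(\tilde c_{ij}+\tilde c_{ji})-1,\qquad S_{ij}=\tfrac12(\tilde c_{ij}-\tilde c_{ji}),
$$
and let both numbers be zero otherwise. Reciprocity gives $V_{ij}\ge0$ and $|S_{ij}|=\sigma(V_{ij})$. Adding the two equations yields (3), and subtracting them yields $\sum_j\pi_jS_{ij}f_j=0$. Formula (4) follows from $q^TH'(t)p=\lambda q_0p_0/t=\lambda f_0^2$.

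For $i=2$, the identity $\sum_j\pi_jS_{ij}f_j=0$ shows that $|\delta|$ is at most the right side of (5), where
$$
\delta=\sigma(V_{12})f_1-\sigma(V_{23})f_3 .
$$
The functions $\sigma(V)-V$ and $V/\sigma(V)=\sqrt{V/(V+2)}$ are nonnegative and increasing. If $V_{12}\ge V_{23}$, the first function and $f_1\ge f_3$ give $V_{12}f_1-V_{23}f_3\le\delta$. If $V_{12}<V_{23}$, the second gives
$$
V_{12}f_1-V_{23}f_3\le \frac{V_{23}}{\sigma(V_{23})}\,\delta\le|\delta|. \qquad ∎
$$

At each fixed $t$ we use the numbering from Lemma 4. Relations (3)–(5) remain true when all $f_i$ are multiplied by the same positive number.

### 2.5. An elementary estimate

Both optimal thresholds will follow from an inequality of the form $3\sum u_i^2\le M^2$. We record what happens if it fails.

**Lemma 5.** *Let $k\ge4$, $u_1\ge\dots\ge u_k\ge0$ and $M\ge\sum_{i=1}^k u_i$. Put*
$$
d=u_1-u_3,\qquad v=u_1+u_3,\qquad r=u_4,
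$$
$$
R=M-u_1-u_2-u_3,\qquad G=M-\tfrac12(R+3r).
$$
*If $3\sum_{i=1}^k u_i^2>M^2$, then*

1. *$u_1>M/3$ and $RG<d^2$;*
2. *$r\le v/4$, $R+2r\le 3v/4$ and $R+3r\le v$;*
3. *$G\ge 2M/3$.*

*Proof.* Since $\sum u_i^2\le u_1M$, we have $u_1>M/3$. The squares of the three differences between $u_1,u_2,u_3$ add up to at most $2d^2$, and $\sum_{i\ge4}u_i^2\le rR$. Hence
$$
M^2<(M-R)^2+2d^2+3rR,
$$
which means that $RG<d^2$.

Next note that $r\le R$, $0\le d\le v-2r$ and $M\ge v+r+R$. In particular, $G\ge v+(R-r)/2\ge v$. If $r\ge v/4$, then $RG\ge v^2/4\ge d^2$, which is impossible. Thus $r<v/4$. If $R>3v/4-2r$, then
$$
RG\ge\Big(\frac{3v}4-2r\Big)\Big(\frac{11v}8-\frac{3r}2\Big)=(v-2r)^2+\Big(\frac v4-r\Big)\Big(\frac v8+r\Big)\ge d^2,
$$
which is again impossible. This proves the first two inequalities in statement 2, and their sum is the third.

Finally, $M\ge v+(R+r)\ge\frac32(R+3r)$, which gives statement 3. ∎

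## 3. Heuristic Rating Estimation Method – the complete case

In this section $C$ is complete, so $H=C$ and all $s_i$ vanish.

### 3.1. The inconsistency of a submatrix

Fix $t>0$. Scale the numbers from Lemma 4 so that $\sum_{j=0}^k\pi_jf_j=\lambda$, and put $u_i=f_i-1$. Then (3) becomes
$$
\lambda u_i=\sum_{j=0}^k\pi_jV_{ij}f_j, \tag{6}
$$
so all $u_i$ are nonnegative. Let
$$
x=\lambda-k-t=\sum_{j=0}^k\pi_ju_j,\qquad M=\sum_{i=1}^ku_i+tu_0f_0,\qquad Q=\sum_{i=1}^ku_i^2 .
$$
Clearly $x\le M\le xf_0$.

**Lemma 6.** *We have $2Q\le M^2$. If $k\ge4$ and*
$$
\frac{\lambda x}{x+3}\ge\frac25(k+t), \tag{7}
$$
*then $3Q\le M^2$.*

*Proof.* By (6), $V_{1j}f_1\le\lambda u_j$ for every $j$. Using (6) again,
$$
u_1f_1\le\sum_{j\ne1}\pi_ju_jf_j\le f_1(M-u_1).
$$
So $u_1\le M/2$ and $Q\le u_1M\le M^2/2$.

Now let $k\geq4$, assume (7), and suppose that $3Q>M^2$. We use the notation and conclusions of Lemma 5. Put
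$$
\beta=\frac1\lambda\sum_{j\in J}\pi_jf_j=1-\frac{3+u_1+u_2+u_3}{\lambda}\in(0,1).
$$

*Step 1.* We show that
$$
M\ge2\beta,\qquad M\ge\beta+\tfrac34 . \tag{8}
$$
It suffices to prove this with $x$ in place of $M$, and we may assume that $x<2$. We have $x\ge1$, since otherwise the left side of (7) is less than $(k+t+1)/4<2(k+t)/5$.

As $k+t=\lambda-x$, condition (7) is equivalent to $1/\lambda\ge 3(2-x)/(2x(x+3))$. Together with $u_1>x/3$ this gives
$$
\beta\le1-\kappa\cdot(2-x),\qquad\text{where } \kappa=\frac{9+x}{2x(x+3)} .
$$
For $x\le2$ we have $\kappa\ge1/2$, so $\beta\le x/2$. This proves the first inequality, and also the second one if $x\ge3/2$. For $1\le x\le3/2$ we have $\kappa\ge3/4$, so $\beta\le 3x/4-1/2\le x-3/4$.

*Step 2.* For $i=1,2$ let $E_i=\frac{f_i}{\lambda}\sum_{j\in J}\pi_jV_{ij}f_j$, and put $E=E_1+E_2$. By (6),
$$
E\le\sum_{j\in J}\pi_jf_ju_j\le(1+r)R .
$$
We apply (6) with $i=1$ and $i=3$, then (5), and then the Cauchy–Schwarz inequality twice:
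$$
\begin{aligned}
d(1+v)=u_1f_1-u_3f_3&\le E_1+\frac{f_2}{\lambda}\,(V_{12}f_1-V_{23}f_3)\\
&\le E_1+\sqrt{E_2(E_2+2\beta f_2)}\\
&\le\sqrt{E(E+2\beta f_2)} .
\end{aligned}
$$
Since $RG<d^2$, it follows that $R>0$ and
$$
G(1+v)^2<(1+r)^2R+2\beta(1+r)f_2 .
$$
Moreover $f_2\le f_1\le1+v-r$, so $(1+r)f_2\le1+v+r(v-r)$. As $\beta<1$, we obtain
$$
M<\frac{2\beta}{1+v}+\frac{R+3r}{2}+\frac{N}{(1+v)^2},\qquad N=R+2r(R+v-r)+r^2R. \tag{9}
$$

*Step 3.* Put $\hat r=r/v$ and $\hat R=R/v$. Since $\hat R+2\hat r\le3/4$, we have
$$
\hat R+2\hat r(\hat R+1-\hat r)\le\tfrac34+\tfrac32\hat r-6\hat r^2\le\tfrac{27}{32},
$$
and the arithmetic–geometric mean inequality gives $\hat r^2\hat R\le1/64$. Therefore
$$
N\le\tfrac{27}{32}\max\{v,v^2\}+\tfrac1{64}v^3 .
$$

If $v\le1$, then $N\le v$. By (9), $R+3r\le v$ and (8),
$$
\begin{aligned}
(1+v)M&<2\beta+v\Big(\frac{1+v}2+\frac1{1+v}\Big)\le2\beta+\frac{3v}2\\
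&=(1-v)\,2\beta+2v\Big(\beta+\frac34\Big)\le(1+v)M .
\end{aligned}
$$

If $v\ge1$, then $N\le\big(\frac{27}{128}+\frac1{64}\big)v(1+v)^2\le\frac14v(1+v)^2$. By (9), $r\le v/4$ and (8),
$$
M<\beta+\frac{R+3r}2+\frac v4\le\beta+\frac{R+r+v}2\le M .
$$
In both cases we have reached a contradiction. ∎

We can now compare a PC matrix with its submatrices.

**Theorem 7.** *Let $C$ be a complete PC matrix of order $n$ and let $3\le k<n$. Then*
$$
\Phi_2(C_k)\le\Phi_2(C).
$$
*If $k=3$ or $\Phi_3(C_k)\ge2n/5$, then also*
$$
\Phi_3(C_k)\le\Phi_3(C). \tag{10}
$$

*Proof.* For $j\in\{2,3\}$ let $\varphi_j(t)=\lambda x/(x+j)$. This function is continuous on $[0,m]$. By (2), $\varphi_j(0)=\Phi_j(C_k)$ and $\varphi_j(m)\le\Phi_j(C)$. Since $x'=\lambda'-1$,
$$
\frac{(x+j)^2}{j}\,\varphi_j'=\lambda'\Big(\lambda+x+\frac{x^2}j\Big)-\lambda .
$$
At any $t>0$ at which $jQ\le M^2$, the bounds $M\le xf_0$ and $f_0\ge1$ give
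$$
\sum_{i=0}^k\pi_if_i^2=\lambda+M+Q\le f_0^2\Big(\lambda+x+\frac{x^2}j\Big).
$$
Hence $\varphi_j'(t)\ge0$ by (4). For $j=2$, Lemma 6 shows that this holds for all $t>0$, which proves the first statement.

Let $k\ge4$ and $\varphi_3(0)\ge2n/5$. Then (7) holds near $t=0$. Take the largest $t_0\le m$ such that (7) holds on $[0,t_0]$. By Lemma 6, $\varphi_3$ is nondecreasing on this interval, so $\varphi_3(t_0)\ge2n/5$. If $t_0<m$, then (7) is strict at $t_0$, contrary to the choice of $t_0$. Thus $t_0=m$, and (10) follows.

It remains to consider $k=3$. For $\alpha>0$ let $T_l(\alpha)$ be the $l\times l$ matrix
$$
T_l(\alpha)=\begin{bmatrix}
1&\alpha&1/\alpha&1&\cdots&1\\
1/\alpha&1&\alpha&1&\cdots&1\\
\alpha&1/\alpha&1&1&\cdots&1\\
1&1&1&1&\cdots&1\\
\vdots&\vdots&\vdots&\vdots&\ddots&\vdots\\
1&1&1&1&\cdots&1
\end{bmatrix},
$$
and put $\theta=\alpha+1/\alpha-2$. For $l=3$ its spectral radius is $3+\theta$. For $l>3$ its positive eigenvector has the form $(p,p,p,1,\dots,1)^T$, where $\rho=3p+l-3$ and $\rho p=\rho+\theta p$. In both cases
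$$
\Phi_3(T_l(\alpha))=\alpha+1/\alpha-2. \tag{11}
$$

After a diagonal similarity we may assume that $C_3=T_3(\alpha)$, where $\alpha^3=c_{12}c_{23}c_{31}$. Apply Lemma 3 to the group generated by the cycle $(1\,2\,3)$ and the permutations of the references. The resulting matrix has constant off-diagonal blocks and is diagonally similar to $T_n(\alpha)$. Hence
$$
\Phi_3(C)\ge\Phi_3(T_n(\alpha))=\Phi_3(C_3). \qquad ∎
$$

In particular, (10) holds for every $k\geq 3$ whenever $\Phi_3(C)\ge2n/5$, for instance when $\rho(C)\ge n+2$. By (11), it is then the best possible bound on $CI(C_k)$ in terms of $CI(C)$, $k$ and $n$.

### 3.2. The arithmetic HRE

For $j\in\{2,3\}$ let
$$
\xi_j=\frac{2m}{1+\sqrt{1+\dfrac{4m(m+j)}{jn}}} .
$$
This is the positive root of $(m+j)\xi^2+jn\xi=jnm$. Equivalently,
$$
\frac{(n+\xi_j)\,\xi_j}{\xi_j+j}=\frac{nm}{m+j}. \tag{12}
$$

**Theorem 8.** *Let $C$ be a complete PC matrix with $k\ge3$ non-reference alternatives and $m\ge1$ references. If $m\ge2$ or $k=3$, then the arithmetic HRE is applicable whenever*
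$$
CI(C)<\frac{\xi_3}{n-1}.
$$
*For every $m\geq1$ it is applicable whenever $CI(C)<\xi_2/(n-1)$.*

*Proof.* Suppose that the method is not applicable. By Lemma 2, $\rho(C_k)\ge n$, so $\Phi_j(C_k)\ge nm/(m+j)$. For $j=3$ and $m\ge2$ this is at least $2n/5$. Thus in each case of the statement Theorem 7 gives $\Phi_j(C)\ge nm/(m+j)$ for the relevant $j$. By (12), $\rho(C)\ge n+\xi_j$, contrary to the assumption. ∎

The following example shows that the first threshold is optimal.

**Example 9.** Take any $k\ge3$ and $m\ge1$. Let $C=T_n(\alpha)$, where
$$
\alpha+\frac1\alpha-2=\frac{nm}{m+3}.
$$
Then $C_k=T_k(\alpha)$. By (11) and (12), $\rho(C_k)=n$ and $\rho(C)=n+\xi_3$. So the system (1) is singular, and $CI(C)=\xi_3/(n-1)$.

For instance, $T_9(4)$ has all its entries on Saaty's scale and $CI\approx0.111$. With $a_9$ as the only reference, it gives a singular system.

**Corollary 10.** *If $C$ is complete, $n\le7$ and $CI(C)\le0.14$, then the arithmetic HRE is applicable for every nonempty proper set of references. For every $n\ge8$ there is a complete matrix with $CI(C)<1/8$ for which the system (1) with one reference is singular.*

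*Proof.* The case $k\le2$ was settled after Lemma 2. By (12), $\xi_2$ increases with $m$ when $n$ is fixed. For $m=1$ it equals $(\sqrt{n^2+6n}-n)/3$, so $\xi_2/(n-1)>0.141$ for $4\le n\le7$.

For the second statement use Example 9 with $m=1$. Here $\xi_3<1$ for all $n$, and $\xi_3=\sqrt{15}-3<7/8$ for $n=8$. ∎

Saaty's rule accepts a matrix if $CI\le0.1\,RI_n$. The tabulated random index $RI_n$ is at most $1.32$ for $n\le7$ and at least $1.41$ for $8\le n\le15$ (see [9, Table 2]). Within this table, the rule therefore guarantees applicability for all reference sets exactly when $n\le7$.

For $m=1$ the optimal threshold lies between $\xi_2/(n-1)$ and $\xi_3/(n-1)$. In this case $\xi_j=1-(1+1/j)\xi_j^2/n$, so $\xi_2<\xi_3<1$ and $\xi_3-\xi_2<1/(6n)$. The next example shows that the upper value is not the answer for large $n$. Hence the case $m=1$ has to be excluded from the first part of Theorem 8.

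**Example 11.** Let $m=1$, $n\ge5$ and $g=\sqrt2$. Define $\tau>1$ by $\tau+1/\tau-2=n^2/(n-3)$, so that $\tau=n+5+o(1)$ as $n\to\infty$. Put
$$
c_{12}=\tau,\qquad c_{1n}=g,\qquad c_{2n}=1/g,
$$
and let the other entries above the diagonal be $1$.

The block $C_k$ has a single non-unit comparison. By [4, Section 5], its spectral radius satisfies $\rho^2(\rho-k)=(k-2)(\tau+1/\tau-2)$. Thus $\rho(C_k)=n$, and (1) is singular.

Let $\mu=\rho(C)\ge n$, with positive eigenvector $(p_1,p_2,1,\dots,1,p_n)^T$. Then $\mu-n=p_1+p_2+p_n-3$ and
$$
\begin{aligned}
\mu(p_1-1)&=(\tau-1)p_2+(g-1)p_n,\\
\mu(p_2-1)&=(1/\tau-1)p_1+(1/g-1)p_n,\\
\mu(p_n-1)&=(1/g-1)p_1+(g-1)p_2 .
\end{aligned}
$$
The second equation gives $p_2<1$. The third and the first then show that $p_n$ and $p_1$ are bounded. Consequently $\mu=n+O(1)$, $p_2\to1$, $p_n\to1$ and $p_1\to2$.

Up to $o(1)$, the second right side equals $1/g-3$ and the third equals $g+2/g-3$. Substituting $p_2=1+(1/g-3+o(1))/\mu$, we see that the first equals $n+g+1/g+o(1)$. Adding the three equations gives
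$$
\mu(\mu-n)=n-(6-4\sqrt2)+o(1).
$$
On the other hand, $(n+\xi_3)\xi_3=n-\xi_3^2/3>n-1/3$. Since $6-4\sqrt2>1/3$, we have $CI(C)<\xi_3/(n-1)$ for all sufficiently large $n$.

## 4. Heuristic Rating Estimation Method – the incomplete case

We now allow any comparisons among $a_1,\dots,a_k$ to be missing. The matrix $C$ is still irreducible, although $C_k$ need not be. For distinct $i,j\in\{1,\dots,k\}$ we write $i\sim j$ if $c_{ij}$ is known.

### 4.1. An estimate for the scaled eigenvector

Fix $t>0$ and put $z=\lambda-k$. For $i\ge1$, equation (3) takes the form
$$
zf_i=\sum_{j\sim i}(V_{ij}f_j+f_j-f_i)+t(1+V_{i0})f_0 .
$$
Taking the smallest of $f_1,\dots,f_k$, we see that $z>0$ and that $zf_i\ge tf_0$ for all $i\ge1$.

In this section we choose the scale so that $tf_0=z$. Then the numbers $u_i=f_i-1$, for $i=1,\dots,k$, are nonnegative and satisfy
$$
zu_i=\sum_{j\sim i}(V_{ij}f_j+u_j-u_i)+zV_{i0}. \tag{13}
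$$
Put
$$
y_i=V_{i0}f_i,\qquad M=\sum_{i=1}^k(u_i+y_i),\qquad Q=\sum_{i=1}^ku_i^2 .
$$
Equation (3) for $i=0$ reads $\lambda f_0=z+k+M$, so
$$
M=\lambda(f_0-1)=\frac{\lambda(z-t)}{t}. \tag{14}
$$

**Lemma 12.** *If $k\ge4$ and $M\ge4$, then $3Q\le M^2$.*

*Proof.* Suppose that $3Q>M^2$, and use the notation and conclusions of Lemma 5. For $l\in\{1,3\}$ and $1\le i\le l$ let
$$
\gamma_i^{(l)}=\frac1z\sum_{j>l,\ j\sim i}(V_{ij}f_i+u_i-u_j)\ge0 .
$$
Add up the equations (13) with indices greater than $l$. The differences between two such indices cancel. Omitting some nonnegative terms, we get $\sum_{j>l}u_j\ge\sum_{i=1}^l\gamma_i^{(l)}$. Therefore
$$
M-\sum_{i=1}^lu_i\ge\sum_{i=1}^l\big(\gamma_i^{(l)}+y_i\big). \tag{15}
$$

*Step 1.* We show that $u_1\le M/2$ and $f_4\le\frac45f_2$. Let $L=M-u_1$. By (13) with $i=1$ and (15) with $l=1$,
$$
u_1f_1\le f_2\gamma_1^{(1)}+y_1\le f_2L. \tag{16}
$$
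Hence $u_1\le M/2$ and $L\ge2$. If $u_2\le M/6$, then $Q\le u_1^2+\frac M6(M-u_1)\le M^2/3$, contrary to our assumption. So $u_2>M/6\ge2/3$.

Suppose that $u_4>u_2/2$, and let $P=u_2+u_3+u_4$. Adding the inequalities $(u_j-u_2/2)(u_2-u_j)\ge0$ for $j=2,3,4$ gives
$$
u_2^2+u_3^2+u_4^2\le\tfrac32u_2(P-u_2)\le\tfrac38P^2 .
$$
Also $\sum_{j\ge5}u_j^2\le\frac P3(L-P)\le\frac38(L^2-P^2)$. Thus
$$
3u_1^2+\tfrac98L^2>(u_1+L)^2,
$$
that is, $u_1(L-u_1)<L^2/16$. Lemma 5 gives $u_1>L/2$, so this forces $u_1>0.9L$. Moreover $u_2\le P/2\le L/2$. Now (16) yields $0.9(1+0.9L)<1+L/2$, which is false for $L\ge2$.

Therefore $u_4\le u_2/2$. Since $u_2\ge2/3$, this implies $f_4\le\frac45f_2$.

*Step 2.* Write $\gamma_i=\gamma_i^{(3)}$. From (13),
$$
\begin{aligned}
u_1f_1&\le\frac{f_1}z(V_{12}f_2+V_{13}f_3)+f_3\gamma_1+y_1,\\
u_3f_3&\ge\frac{f_3}z(V_{13}f_1+V_{23}f_2)-f_3\gamma_3 .
\end{aligned}
$$
The identity $(5V+1)^2-9\sigma(V)^2=(4V-1)^2$ shows that $\sigma(V)\le\frac53(V+\frac15)$. By Step 1, for $j\ge4$ we thus have
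$$
\sigma(V_{2j})f_2\le\tfrac53(V_{2j}f_2+u_2-u_j).
$$
Also $\sigma(V_{20})f_2\le y_2+\sqrt{2f_2y_2}$. Hence (5) and $tf_0=z$ give
$$
\frac{f_2}z(V_{12}f_1-V_{23}f_3)\le\tfrac53f_3\gamma_2+y_2+\sqrt{2f_2y_2}.
$$
Combining these estimates with (15) for $l=3$, we obtain
$$
d(1+v)=u_1f_1-u_3f_3\le\tfrac53f_3R+\sqrt{2f_1R}.
$$

*Step 3.* We have $R<d^2/G$ and $1+v\ge f_1$. Since $f_3+d=f_1$, we also have $f_3d\le f_1^2/4$. Dividing the last inequality of Step 2 by $df_1$ gives
$$
1<\frac{5f_1}{12G}+\sqrt{\frac2{f_1G}} . \tag{17}
$$
Here $G\ge2M/3\ge8/3$, and
$$
2\le f_1\le1+\frac M2\le\frac{3M}4\le\frac{9G}8 .
$$
The right side of (17) is convex in $f_1$. At $f_1=2$ it is at most $5/16+\sqrt{3/8}<1$. At $f_1=9G/8$ it equals $15/32+4/(3G)\le31/32$. This contradicts (17). ∎

### 4.2. The arithmetic incomplete HRE

Let $\eta$ be the positive root of
$$
\eta^2(\eta+n)=3m^2. \tag{18}
$$
The following theorem is the counterpart of Theorem 8. This time a single reference is not an exception.

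**Theorem 13.** *Let $C$ be a PC matrix with $k\ge3$ non-reference alternatives and $m\ge1$ references, in which all comparisons involving a reference are known. If*
$$
\overline{CI}(C)<\frac{\eta}{n-1},
$$
*then the arithmetic HRE is applicable.*

*Proof.* First let $k=3$. Then $\xi_3^2+3\xi_3=3m$, which implies $\xi_3^2(\xi_3+m+3)=3m^2$. Thus $\eta=\xi_3$, and for complete $C$ we apply Theorem 8. If a comparison is missing, the known comparisons in $C_3$ contain no cycle, so a diagonal similarity makes them all equal to $1$. Then $\rho(H_3)=3<n$, and Lemma 2 applies.

Now let $k\ge4$. Since $n\ge5$, the left side of (18) exceeds $3m^2$ at the point $3m/4$. Hence $3m/\eta>4$.

Suppose that the method is not applicable. By Lemma 2, (2) and the assumption on $\overline{CI}(C)$,
$$
m\le z(t)<m+\eta\qquad\text{for } 0\le t\le m. \tag{19}
$$
Regard $M$ as the function of $t\in(0,m]$ given by (14), and put
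$$
\Psi(t)=\frac{zM}{M+3}.
$$
As $t\to0$, we have $M\to\infty$ and $\Psi\to z(0)\ge m$.

From $f_0=z/t$ we get $f_0'=(\lambda'-f_0)/t$. Differentiating (14) then gives
$$
zM'=\lambda'\,(tf_0^2+k+M)-\lambda f_0^2,
$$
and therefore
$$
\frac{(M+3)^2}3\,\Psi'=\lambda'\Big(tf_0^2+k+2M+\frac{M^2}3\Big)-\lambda f_0^2 .
$$
Since $\sum_{i=1}^kf_i^2\le k+2M+Q$, Lemma 12 and (4) show that $\Psi'\ge0$ wherever $M\ge4$.

Take the largest $t_0\le m$ such that $M\ge4$ on $(0,t_0]$. Then $\Psi(t_0)\ge m$, which means that $M(t_0)\,(z(t_0)-m)\ge3m$. By (19),
$$
M(t_0)>\frac{3m}\eta>4,
$$
so $t_0=m$ by continuity. However, (14), (19) and (18) give
$$
M(m)<\frac{(n+\eta)\,\eta}m=\frac{3m}\eta .
$$
This contradiction completes the proof. ∎

As in the complete case, one triad shows that the threshold is optimal.

**Example 14.** Take any $k\ge3$ and $m\ge1$, and let $\alpha+1/\alpha-2=m$. In $T_n(\alpha)$ delete all comparisons between distinct non-reference alternatives, except the three among $a_1,a_2,a_3$. For $k=4$ and $m=2$ the resulting matrix is
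$$
C=\begin{bmatrix}
1&\alpha&1/\alpha&?&1&1\\
1/\alpha&1&\alpha&?&1&1\\
\alpha&1/\alpha&1&?&1&1\\
?&?&?&1&1&1\\
1&1&1&1&1&1\\
1&1&1&1&1&1
\end{bmatrix},\qquad \alpha=2+\sqrt3 .
$$
In general $H_k$ is block diagonal, with blocks $T_3(\alpha)+(k-3)I_3$ and $kI_{k-3}$. So $\rho(H_k)=n$, and (1) is singular.

Consider the positive vector equal to $m/\eta$ on the triad, to $m/(m+\eta)$ on the other non-reference alternatives, and to $1$ on the references. It satisfies the first $k$ eigenvector equations of $H$ with eigenvalue $n+\eta$. The remaining equations read
$$
\frac{3m}\eta+\frac{(k-3)m}{m+\eta}+m=n+\eta,
$$
which is equivalent to (18). Thus $\overline{CI}(C)=\eta/(n-1)$.

The table gives the rounded thresholds for $n=8$. The first row is the condition of [11] on a complete block $C_k$. The other two rows concern the whole matrix.

| Number of references $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
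| $CI(C_k)$, from [11] | 0.167 | 0.400 | 0.750 | 1.333 | 2.500 |
| $CI(C)$, Theorem 8 and Example 9 | 0.123–0.125 | 0.217 | 0.286 | 0.338 | 0.379 |
| $\overline{CI}(C)$, Theorem 13 | 0.084 | 0.164 | 0.239 | 0.310 | 0.379 |

## 5. Summary

We have given conditions on the consistency index of the whole PC matrix under which the arithmetic HRE, with at least three unknown weights, has a unique and positive solution. For complete matrices with at least two references the optimal threshold is $\xi_3/(n-1)$. If comparisons among the non-reference alternatives may be missing, the optimal threshold is $\eta/(n-1)$, for any number of references.

For fixed $m$ and large $n$ these thresholds behave like $m/n$ and $\sqrt3\,m/n^{3/2}$, respectively. Both are always smaller than $\sqrt{3n}/(n-1)$. So no positive acceptance level independent of $n$ can guarantee applicability, even if only three weights are unknown.

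For complete matrices with one reference and $n\ge5$, the optimal threshold has been located in an interval of length less than $1/(6n(n-1))$. Its exact value remains open, and Example 11 shows that for large $n$ the cyclic triad is not the worst case.

## References

[1] P. T. Harker. Alternative modes of questioning in the analytic hierarchy process. *Mathematical Modelling*, 9:353–360, 1987.

[2] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2012.

[3] J. F. C. Kingman. A convexity property of positive matrices. *Quarterly Journal of Mathematics*, 12:283–284, 1961.

[4] W. W. Koczkodaj and R. Szwarc. On axiomatization of inconsistency indicators for pairwise comparisons. *Fundamenta Informaticae*, 132:485–500, 2014. arXiv:1307.6272.

[5] K. Kułakowski. Heuristic Rating Estimation approach to the pairwise comparisons method. *Fundamenta Informaticae*, 133(4), 2014. arXiv:1309.0386.

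[6] K. Kułakowski. Notes on the existence of solutions in the pairwise comparisons method using the Heuristic Rating Estimation approach. arXiv:1402.4064.

[7] K. Kułakowski, K. Grobler-Dębska and J. Wąs. Heuristic rating estimation – geometric approach. arXiv:1404.6981.

[8] K. Kułakowski, A. Kędzior, J. Szybowski and J. Mazurek. Mean-based incomplete pairwise comparisons method with the reference values. arXiv:2207.10783.

[9] T. Obata and S. Shiraishi. Size independence of consistency index for pairwise comparison matrices in analytic hierarchy process. arXiv:2607.07950, 2026.

[10] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology*, 15:234–281, 1977.

[11] J. Szybowski, K. Kułakowski and J. Mazurek. Sufficient conditions for a Heuristic Rating Estimation Method application. arXiv:2605.08991, 2026.
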